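# A Polynomial-Time Universal Plan for Unbounded Grid Environments, Using Short Steps in Arbitrary Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal plan is a fixed action sequence that takes a sensorless robot to its goal in every problem of a given class. We construct, in each dimension, one explicit plan for all environments built from the cubes of an axis-parallel dyadic grid, bounded or not. The robot is a point that makes exact, arbitrarily short steps in any direction and stays still when a step would collide. From any initial state it enters any reachable goal ball. The number of steps is polynomial in the shortest path length, the inverse mesh and the inverse goal radius, and the first $k$ actions are generated in space $O(\log k)$. The proof shows that rejected steps let the robot's position serve as both memory and contact sensor. This gives a positive answer to a continuous-action version of the Leader–Spink question on infinite mazes. The original version, with unit steps along the axes only, is not settled here.

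## 1 Introduction

A robot without sensors can only execute a list of actions. Timperi, LaValle and LaValle [13] showed that one list can nevertheless serve many problems, provided that a colliding action leaves the robot in place. They gave infinite sequences that solve every finite grid, and sequences with steps of many sizes that solve every compact planar environment with a suitably regular boundary. Both arguments rest on finiteness: however badly the robot has moved so far, at each resolution it is in one of finitely many situations.

Does a universal plan still exist if the environment may be unbounded? The actions spent on one possible environment now carry the robot, in the others, into territory that it has never visited. Bringing it back in one of those does the same damage elsewhere, and there are uncountably many environments to consider. Leader and Spink posed this question for mazes in $\mathbb Z^2$ in 2011 (see [4]). Random actions do not answer it. A simple random walk may miss the goal even in the empty lattice $\mathbb Z^3$, and a random action sequence almost surely fails in some maze in $\mathbb Z^2$ [2].

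We show that the answer is yes, in every dimension, if the robot may take short steps in any direction. One sequence works for every arrangement of obstacles on an axis-parallel dyadic grid, every initial state and every reachable goal ball. It is also efficient. For a fixed mesh and goal radius, the number of steps is polynomial in the length of a shortest path to the goal, whatever the environment looks like farther away.

The mechanism may be of independent interest for minimal sensing. A step aimed just beyond the face of a grid cube is rejected or accepted according to the presence of a wall, and the outcome remains recorded in the robot's position. Suitable steps read and rewrite this record. An open-loop sequence can therefore run a feedback program whenever the robot is next to a wall.

## 2 Universal Plans in Unbounded Environments

We address two questions.

- **Q1:** Is there one action sequence that is successful in all grid environments, including the unbounded ones?
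- **Q2:** Can such a sequence be both easy to generate and fast to reach the goal?

The first removes the finiteness assumption from the main question of [13]. The second concerns time and space complexity, which is listed there as an open problem.

### 2.1 Earlier work

For finite graphs, universal traversal sequences of polynomial length exist by a probabilistic argument [1], and Nisan's generator gives explicit ones of quasi-polynomial length [10]. Funke, Nusser and Storandt [7] give a cubic upper bound for finite grid mazes. If the robot remembers the edge by which it arrived, it can follow the exploration sequences of Koucký [8], which Reingold [11] constructed in logarithmic space. We use Reingold's theorem, after supplying the memory that it needs.

For infinite mazes, the closest result is due to David and Tiba [4]. Their sequence solves the mazes obtained from $\mathbb Z^2$ by deleting any set of horizontal edges and finitely many vertical edges in consecutive columns. They restrict the mazes and keep the four unit moves. We enlarge the set of moves and allow all mazes, drawn with thick walls.

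Using contact in place of sensing goes back at least to Erdmann and Mason [6]. Walls without slip have been used to steer two particles with one input in a known workspace [12]. Designed obstacles can make a globally controlled swarm compute [3], and oblivious robots with vision can store numbers in their relative positions [5]. Here there is a single robot, it sees nothing, and the obstacles are unknown.

### 2.2 Basic concepts and notation

Fix a dimension $d\ge1$, on which all constants and polynomials may depend. Let $D=\{\pm e_1,\dots,\pm e_d\}$.

**Definition 1 (Grid environment).** A *grid environment of mesh $h$* is a translate of the interior of $\bigcup_{z\in Z}(hz+[0,h]^d)$, where $Z\subset\mathbb Z^d$ is arbitrary. The cubes indexed by $Z$ are *free* and the others are *blocked*.

A point lies in the environment $X$ exactly when all closed cubes containing it are free. An environment of mesh $h$ also has mesh $h/n$ for every integer $n\ge1$. We write $\operatorname{dist}_X(x,x')$ for the infimum of the lengths of curves in $X$ from $x$ to $x'$.

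An *action* is a vector $u\in\mathbb Q^d$ with $\|u\|\le1$. The transition function is

$$
f(x,u)=\begin{cases}x+u&\text{if the segment }[x,x+u]\text{ lies in }X,\\ x&\text{otherwise.}\end{cases}
$$

We call the action *accepted* or *rejected* accordingly. The continuous model of [13] allows only axis directions and tests only the endpoint of a step. We need oblique directions, and we test the whole segment so that the robot cannot jump over obstacles.

**Theorem 1 (Universal plan for all grid environments).** *There are a constant $c=c(d)$ and an infinite action sequence $\tilde u$ with the following property. Let $X\subset\mathbb R^d$ be a grid environment of mesh $2^{-m}$, where $m\ge0$ is an integer. Let $x_I,x_G\in X$ satisfy $\lambda=\operatorname{dist}_X(x_I,x_G)<\infty$, and let $r>0$. A robot executing $\tilde u$ from $x_I$ reaches a state $x$ with $\operatorname{dist}_X(x,x_G)<r$ within*

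$$
(2+\lambda+2^m+1/r)^c
$$

*actions. Moreover, a Turing machine prints $\tilde u$ using $O(\log k)$ work space for the first $k$ actions.*

Polynomial time is necessary, since a volume comparison in $X=\mathbb R^d$ shows that some goals require $\Omega((\lambda/r)^d)$ actions. For $d\ge2$ the space bound is optimal. A machine using $o(\log k)$ space repeats a configuration, so its output is eventually periodic, and in empty space the robot then stays near a line.

Section 3 solves the search problem for a robot that can compute, but only while it touches a wall. Section 4 shows that a sensorless robot can imitate it.

## 3 Grid Search with a Contact Automaton

### 3.1 The contact automaton

Let $Y\subset\mathbb Z^d$ be a set of free *cells*. The *walls* of $y\in Y$ are the directions in $A(y)=\{a\in D:y+a\notin Y\}$.

**Definition 2 (Contact automaton).** A *program* consists of a finite state set $Q$, an initial state and a finite list of instructions. The automaton has a cell $y$ and a state $q$, and there are two kinds of instruction.

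- A *shift* $b\in D$ moves it to $y+b$ if that cell is free, and otherwise does nothing.
- A *decision* is given by a table $g$. If $A(y)=\varnothing$, nothing happens. Otherwise, with $(q',c)=g(q,A(y))$, the automaton enters state $q'$ and *hops* to $y+c$. We require that either $c=0$, or $c\in D\setminus A(y)$ is perpendicular to some member of $A(y)$.

Each decision has its own table, so the automaton in effect knows the time. A decision is *idle* if $g(q,A)=(q,0)$ throughout.

Given $Z\subset\mathbb Z^d$, whose elements we call free *blocks*, we run the automaton on the refinement

$$
Y=\{5z+w:z\in Z,\ w\in\{-2,\dots,2\}^d\}.
$$

The automaton *inspects* $z$ if it visits the center $5z$ and all the cells $5z+2b$, $b\in D$.

**Proposition 1 (Search by a contact automaton).** *For every integer $\ell\ge1$ there is a program with polynomially many states and instructions, computable in space $O(\log(\ell+1))$, with the following property. For every $Z$ and $p\in Z$, the automaton started at $5p$ inspects every block at path distance at most $\ell$ from $p$ in $Z$.*

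A word $P$ over $D$ is *free from $z$* if following it from $z$ visits only free blocks. The word $P^{-1}$ retraces $P$. The *canonical word* $P_v$ of $v\in\mathbb Z^d$ has $|v_1|$ letters along the first axis, then $|v_2|$ along the second, and so on, with the signs of the $v_i$.

### 3.2 Holding at a convex edge

An automaton on a flat wall cannot resist a shift directly away from the wall. At a convex edge it can resist every shift, given some warning.

**Definition 3 (Mooring).** A *mooring* is a triple $(z,e,f)$, with $e,f\in D$ perpendicular, such that $z,z+e,z+f\in Z$ and $z+e+f\notin Z$. Its *type* is $\{e,f\}$ and its *berth* is the cell $\mu=5z+2e+2f$. The block $z$ is then called an *anchor*.

A berth has no walls, because its neighbors lie in the blocks $z$, $z+e$ and $z+f$.

Let $W$ be a possibly empty word over $\{e_i,-e_i\}$. The *gust* $W$ begins with the four shifts $e_j,-e_j,-e_j,e_j$ for each axis $j$, taking axis $i$ last. It continues with the shifts in $W$. Every shift is followed by three decisions.

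**Lemma 1 (Drifting and holding).** *An automaton that starts a gust at a cell without walls, and makes no hops, ends where the shifts of $W$ alone would take it. An automaton that starts at a berth whose type it knows can instead end at the same berth, and can update its state along the way.*

We say that it *drifts* in the first case and *holds* in the second.

*Proof.* Each group of four initial shifts returns the automaton to a starting cell without walls. This proves the first claim.

For the second, name the directions so that the axis of $e$ is treated later than the axis of $f$. The automaton makes no hops until a shift brings it to $\mu+e$. This cell has the wall $f$, and all remaining shifts are perpendicular to $f$. The automaton hops to $\mu+2e=5(z+e)-e+2f$. Any shift $b\perp f$ takes it from there to a cell of block $z+e$ that again has the wall $f$, so it can hop back by $-b$. After the last shift and the hop back, it hops twice by $-e$ to reach $\mu$. It can change state at each of these decisions. $\square$

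We build three operations from gusts. The descriptions refer to a drifting automaton.

- *Move $b$* is the gust $b^7(-b)^2$. It takes the center of $z$ to the center of $z+b$ if $z+b$ is free. Otherwise the automaton is stopped at $5z+2b$ and returns to $5z$, and we say that the move *fails*.
- An *inspection* consists of the gusts $b^2(-b)^2$ for all $b\in D$. Started at $5z$, it inspects $z$ and returns to $5z$. The cell $5z+2b$ has a wall exactly when $z+b$ is blocked, so the automaton can record the blocked neighbors of $z$.
- The *departure* of type $\{e,f\}$ consists of the gusts $(-e)^2$ and $(-f)^2$. It takes the berth of $(z,e,f)$ to $5z$ by way of $5z+2f$, which has no walls. The *landing*, with gusts $f^2$ and $e^2$, does the reverse.

### 3.3 Finding a mooring

Write $e_i^{\ell}(-e_i)^{2\ell}e_i^{\ell}=b_1\cdots b_{4\ell}$. Let $S_0$ be the empty word and define

$$
S_i=S_{i-1}S_{i-1}\;b_1S_{i-1}\;b_2S_{i-1}\cdots b_{4\ell}S_{i-1}.
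$$

Then $|S_d|=O(\ell^d)$. The first stage of the program performs the moves of $S_dS_d$, with an inspection at the start and after each move. The automaton drifts until it finds a mooring, and holds from then on.

To look for a mooring, we insert a search after the second of the seven shifts $b$ in each move $b$. The search consists of decisions only. If $z+b$ is free, the cell $5z+2b$ has no walls and the search has no effect. Otherwise the automaton runs through all $v\perp b$ with $\|v\|_\infty\le2\ell$. For each $v$ it follows $P_v$ along the wall, using five hops per letter, and then retraces its hops.

In detail, suppose it is at $5y+2b$, where $y+b$ is blocked, and the next letter is $c$. After two hops it sees whether $y+c$ is blocked. If so, it turns back. If not, it hops to $5y+2b+3c$, and there are two cases.

- If $y+c+b$ is blocked, this cell has the wall $b$ and the search continues.
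- If $y+c+b$ is free, this cell is the berth of $(y+c,b,-c)$, so the remaining decisions of the search have no effect. The next shift $b$ brings the automaton to a cell with the wall $-c$. Its state shows an unfinished search with last hop $c$, from which it knows the type of its mooring. It holds for the rest of the move as in Lemma 1, with $e=b$ and $f=-c$.

The search needs polynomially many decisions and states. If no mooring is ever found, the run of moves has the following property.

> **(F)** Whenever a move $b$ fails at $z$, the block $z+v+b$ is blocked for every $v\perp b$ such that $\|v\|_\infty\le2\ell$ and $P_v$ is free from $z$.

**Lemma 2 (Coverage without a mooring).** *If the run of $S_dS_d$ from $p$ satisfies (F), it visits every block at path distance at most $\ell$ from $p$.*

*Proof.* We show by induction on $i$ that if the run of $S_iS_i$ from $p$ satisfies (F), then:

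1. its second half is a closed walk whose blocks form a box $B_i\ni p$, extending only along the first $i$ axes, with side lengths at most $2\ell$;
2. for each $b\in\{\pm e_1,\dots,\pm e_i\}$, either $B_i$ extends at least $\ell$ beyond $p$ in direction $b$, or somewhere in the run a move $b$ fails on the $b$-face of $B_i$.

For $i=0$ take $B_0=\{p\}$. For $i\ge1$, let $q$ be the block reached after the initial $S_{i-1}S_{i-1}$. By induction, the run of $S_{i-1}$ from $q$ is a closed walk that satisfies (F) and covers exactly $B_{i-1}$.

Compare two runs of $S_{i-1}$ that satisfy (F) and start at blocks differing by $e_i$. While their positions differ by $e_i$, property (F) with $v=\pm e_i$ shows that the next move fails in both or in neither. The runs are therefore translates of each other. It follows that every later factor $S_{i-1}$ traces a translate of the same closed walk.

Let $I=[\alpha,\beta]$ be the maximal integer interval containing $0$ for which $q+Ie_i$ is free, with infinite endpoints allowed. The letters $b_j$ perform the sweep $e_i^\ell(-e_i)^{2\ell}e_i^\ell$ twice on $I$, starting at $0$.

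If $\beta-\alpha\ge2\ell$, the first sweep ends at the point $t$ of $[\alpha+\ell,\beta-\ell]$ nearest to $0$. The second covers $[t-\ell,t+\ell]$ and returns to $t$. If $\beta-\alpha<2\ell$, both sweeps end at $\min(\alpha+\ell,\beta)$ and the second covers $I$. In either case the second sweep is closed and covers an interval $J$ of length at most $2\ell$, with $I\cap[-\ell,\ell]\subset J\subset I$.

Thus (1) holds with $B_i=B_{i-1}+Je_i$. If $\max J<\ell$, then $\max J=\beta$ and the first sweep has a failing move there. The same holds at the lower end. The other cases of (2) are inherited, since $0\in J$. This completes the induction.

Any two blocks of a face of $B_d$ are joined by a canonical word inside that face. By (F), if a move $b$ fails on the $b$-face, then all outer neighbors of that face are blocked. By (2), no path from $p$ of length at most $\ell$ can leave $B_d$. $\square$

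### 3.4 Exploring from a mooring

The next lemma is a lattice form of the principle behind visibility graphs [9].

**Lemma 3 (Canonical decomposition).** *Let $z'$ be at path distance at most $L$ from $z_0$. Some path of length at most $L$ from $z_0$ to $z'$ is a concatenation of canonical words whose junctions are anchors.*

*Proof.* Among the shortest free words from $z_0$ to $z'$, choose one with the fewest pairs of letters whose axes are in decreasing order. Suppose consecutive letters $e,f$ are in decreasing order, and let $z$ be the block between them. Then $z-e+f$ is blocked, since otherwise we could exchange the letters. Hence $(z,-e,f)$ is a mooring.

Cut the word at all such places. Within each piece the axes are nondecreasing, and consecutive letters on one axis are equal because the word is shortest. So each piece is canonical. $\square$

**Theorem 2 (Universal exploration sequences (Reingold [11]))**. *Given $N,\Delta\ge2$, one can compute in space $O(\log(N\Delta))$ a sequence $t_1,\dots,t_K\in\mathbb Z_\Delta$ of polynomial length with the following property. Let $|V|\le N$ and let $\rho$ be an involution of $V\times\mathbb Z_\Delta$, regarded as a $\Delta$-regular graph with loops and parallel edges allowed. From any $(v_0,\pi_0)$, the walk*

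$$
(v_j,\pi_j)=\rho(v_{j-1},\pi_{j-1}+t_j)
$$

*visits every vertex in the component of $v_0$.*

*Proof of Proposition 1.* Run the first stage. If no mooring is found, Lemma 2 gives the claim and the rest of the program is irrelevant. Otherwise the automaton ends the stage moored at an anchor $z_0$, and every block to be inspected is within path distance $L=\ell+2|S_d|+2d\ell$ of $z_0$. The second stage uses two subroutines.

A *trip along $P$* has one part for each pair of types $(\tau,\tau')$. This part consists of the departure $\tau$, an inspection, the moves of $P$ with an inspection after each, and the landing $\tau'$. The moves contain no searches. Suppose the automaton is moored with type $\tau$ and knows that $P$ is free and ends at a mooring of type $\tau'$. It can make the trip by drifting through that part and holding through the others. It can decline any trip by holding throughout. Between trips we insert an empty gust, during which it holds and updates its state.

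A *test of $P$* consists of trips along $RR^{-1}$, for all prefixes $R$ of $P$ in order of length. The automaton makes each trip, landing at its own berth, unless an earlier trip has shown that $R$ is not free. The inspection at the end of $R$ tells it whether the next letter is blocked. Thus it only ever follows free words. It learns whether $P$ is free, and if so it inspects the end of $P$. By also testing $Pe$ and $Pef$ for all perpendicular $e,f$, it learns which moorings exist there.

Let $V$ be the set of anchors $z$ with $\|z-z_0\|_\infty\le L$. The *ports* are the pairs $(v,\pm)$ with $\|v\|_\infty\le L$, numbered by $\mathbb Z_\Delta$. The word of $(v,+)$ is $P_v$ and the word of $(v,-)$ is $P_v^{-1}$. Put

$$
\rho\bigl(z,(v,\pm)\bigr)=\bigl(z\pm v,(v,\mp)\bigr)
$$

if the word of the port is free from $z$ and ends in $V$, and let $\rho$ fix all other pairs. This is an involution.

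The automaton stores $z-z_0$, its mooring type, its current port and a bounded number of flags, and follows the walk of Theorem 2. For step $j$ it first adds $t_j$ to its port. The program then runs through all ports, providing for each the tests above and a trip along its word. The automaton makes this trip only if the port is its current one, it has not yet moved in step $j$, and the tests show that the word is free and ends in $V$. It updates its state according to $\rho$.

Before the first step and after every step, the program tests all words $P_v$ with $\|v\|_\infty\le L$. By Lemma 3, every block within path distance $L$ of $z_0$ is the end of such a word that is free from a vertex in the component of $z_0$. That block is therefore inspected.

The program is a bounded nest of loops with polynomial ranges, and a state consists of boundedly many integers of polynomial size. Each table entry is computed from these integers, the loop counters and the sequence of Theorem 2 in logarithmic space. $\square$

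## 4 Universal Plans for Continuous Environments

We now return to the sensorless robot. We first simulate a contact automaton from a start close to the center of a cube, and then remove this assumption on the start.

### 4.1 Storing a state in the position

For $Y\subset\mathbb Z^d$, let $X(Y)$ be the grid environment whose free cubes are the unit cubes centered at the points of $Y$.

**Theorem 3 (Open-loop simulation).** *For every program with $T\ge1$ instructions and state set $Q$, there are an even integer $1/\delta=O(T|Q|)$ and a sequence of $O(T^2|Q|)$ actions in $\delta\mathbb Z^d$, divided into one part per instruction, with the following properties. Let $Y$ be arbitrary. Start the automaton at $y_0\in Y$, and start the robot in $X(Y)$ at a point $x$ with $\|x-y_0\|_\infty<\delta$.*

1. *After each part, the robot is in the interior of the cube of the automaton's current cell.*
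2. *In the part for an idle decision, each accepted step lies in the interior of the union of the current cube and its free neighbors. For each $a\in D$, some step is attempted from the interior of the current cube to the interior of its neighbor in direction $a$.*

*The sequence is computable from the program in logarithmic space.*

*Proof.* Put $M=4^d|Q|$. Identify $\mathbb Z_M$ with the set of pairs $(q,A)$, where $q\in Q$ and $A\subset D$, so that $0$ is the initial state paired with $\varnothing$. Let

$$
1/\eta=30(4dT+1)M,\qquad \delta=\eta/8.
$$

A position *encodes* the cell $y$ and the residue $\sigma\in\mathbb Z_M$ *with radius $R$* if it equals $y+\eta n$, where $n\in\mathbb Z^d$, $\|n\|_\infty\le R$, and every coordinate of $n$ is congruent to $\sigma$ modulo $M$. Assume first that $x=y_0$, which encodes $(y_0,0)$ with radius $0$. The radius will never exceed $4dTM$, so that $\eta(R+M)\le1/30$ throughout.

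A shift $b$ is simulated by the single action $b$. Decisions are built in three steps.

*Gates.* Fix $a\in D$, and call $\varphi\cdot a$ the *height* of the position $y+\varphi$. For a threshold $\theta$ and a vector $v$ with $k=-v\cdot a>0$, the *gate* $G(\theta,v)$ consists of the four actions

$$
w,\quad -v,\quad v,\quad -w,\qquad\text{where } w=(\tfrac12-\theta-k)\,a.
$$

Below, $|\theta|$ and $k$ are at most $1/30$, and the components of $v$ perpendicular to $a$ are at most $1/3+1/30$ in absolute value. From an encoding position of height $s$, the first action aims at height $1/2+s-\theta-k$ and the second at height $1/2+s-\theta$. Neither crosses a side face of the cube.

If $y+a$ is free, or if $s<\theta$, all four actions are accepted and the robot returns to where it was. If $y+a$ is blocked and $\theta<s<\theta+k$, only the second action is rejected and the robot is displaced by $v$.

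*Scans.* Let $F$ assign to each residue $\sigma$ a pair $(\sigma',c)$, where $c\in D\cup\{0\}$ and $c\perp a$. Assume that $F(\sigma)=(\sigma',c)$ implies $F(\sigma')=(\sigma',0)$. We construct a *scan* that acts as follows on a position encoding $(y,\sigma)$ with radius $R$.

- If $y+a$ is free, the position is unchanged.
- If $y+a$ is blocked and $y+c$ is free, the new position encodes $(y+c,\sigma')$ with radius $R+M$.

The scan treats the levels $t=R,R-1,\dots,-R$ in turn. All encoding positions of height $\eta t$ carry the same residue $\sigma$, namely $t$ or $-t$ according to the sign of $a$. Let $F(\sigma)=(\sigma',c)$. Let $\nu\in\mathbb Z^d$ have all coordinates congruent to $\sigma'-\sigma$, with $-M\le\nu\cdot a\le-1$ and the other coordinates in $[0,M)$. At level $t$ the scan applies

$$
G\Bigl(\eta\bigl(t-\tfrac18\bigr),\ \tfrac c3-\tfrac{\eta a}4\Bigr),\qquad
G\Bigl(\eta\bigl(t-\tfrac38\bigr),\ \tfrac c3-\tfrac{\eta a}4\Bigr),\qquad
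G\Bigl(\eta\bigl(t-\tfrac58\bigr),\ \tfrac c3+\eta\nu+\tfrac{\eta a}2\Bigr).
$$

We maintain the invariant that a robot whose cell has the wall $a$ has height at most $\eta t$ when level $t$ begins. Robots without this wall, and robots of lower height, are unaffected by the three gates.

A robot with the wall and with height $\eta t$ meets the gates at heights $\eta t$, $\eta(t-1/4)$ and $\eta(t-1/2)$. Each of these lies in the corresponding interval $(\theta,\theta+k)$. Relative to its original position, the second actions of the gates aim at lateral displacements $-c/3$, $0$ and $c/3$, up to an error of $\eta M$. All three therefore end inside the blocked cube $y+a$ and are rejected. The other actions stay inside the union of the cubes $y$ and $y+c$ and are accepted.

This robot is displaced by $c+\eta\nu$. It now encodes $(y+c,\sigma')$ and has height at most $\eta(t-1)$, which preserves the invariant. If a later level acts on it again, the displacement is $-\eta Ma$, because $F(\sigma')=(\sigma',0)$. The scan thus has the stated effect.

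*Decisions.* A decision $g$ is simulated by $4d$ scans. The first $2d$, one for each direction $a$, replace $(q,A)$ by $(q,A\cup\{a\})$ without a hop. Starting from $(q,\varnothing)$, they produce $(q,A(y))$.

The other $2d$ scans again run through the directions. The scan for $a$ sends $(q,A)$ to $(q',\varnothing)$ with hop $c$, provided that $a\in A$, $g(q,A)=(q',c)$ and $c\perp a$. It fixes all other residues. If $A(y)\ne\varnothing$, exactly one of these scans carries out the decision, and its hop leads to a free cell. If $A(y)=\varnothing$, no scan has any effect. All the maps used satisfy the assumption on $F$.

There are at most $4dT$ scans. Each has $12(2R+1)$ actions and increases $R$ by $M$. This proves the bounds and (1). An idle decision has no hops, which gives the first claim of (2). In a scan for $a$, the first gate at the robot's own level attempts a step from height $1/2-\delta$ to height $1/2+\delta$, which gives the second.

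Finally, all attempted endpoints lie in $\delta\mathbb Z^d$, and the faces of the cubes have coordinates in $\delta\mathbb Z$. Each accepted step has both endpoints in an open box formed by one or two free cubes. Each rejected step ends in the interior of a blocked cube. Moving the start by less than $\delta$ in each coordinate therefore changes no outcome. Each action is computed from the loop counters and one table entry, which takes logarithmic space. $\square$

### 4.2 The action sequence

The robot does not know where it starts within a cube. Pressing against a wall with very short steps fixes one coordinate relative to the grid, but some axes may have no wall to press against. We try each set of axes in turn, running the simulation along those axes and pressing along the others.

Fix an integer $n\ge1$. We define a finite sequence $\mathcal A_n$ for environments of mesh $1/n$ and goals at distance at most $n$. List the subsets of $\{1,\dots,d\}$ as $C_1,\dots,C_{2^d}$ in order of nondecreasing size. The sequence $\mathcal A_n$ has one *round* for each subset. It uses scales $\gamma_0=1/n,\gamma_1,\dots,\gamma_{2^d}$ and a step length $\varepsilon$, which is chosen last.

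For round $j$, put $C=C_j$, let $U$ be its complement, and let $h=\gamma_{j-1}/2$. A *leg* is a displacement $\pm(h/2)e_i$ with $i\in U$, executed as $h/(2\varepsilon)$ *fine steps* $\pm\varepsilon e_i$. Let $N$ be the number of actions in the earlier rounds, counting each leg as one, and set

$$
\Lambda=n+2d+1+N,\qquad \ell=3^d(\Lambda/h+1),\qquad
\Omega=\bigl\{u\in\tfrac h2\mathbb Z^U:\|u\|_\infty\le(\ell+1)h\bigr\}.
$$

To *go to offset $u\in\Omega$* is to execute the legs of the canonical word of $2u/h$. To *come back* is to execute those of the inverse word. A *survey* goes to each offset in $\Omega$ and comes back.

If $C=\varnothing$, the round is a single survey and $\gamma_j=h/2$. Otherwise it is built as follows.

1. Begin with the *centering actions* $he_i$ and $-(h/2)e_i$, for each $i\in C$.
2. Take the program of Proposition 1 for radius $\ell$ in dimension $|C|$. At its start and after each instruction, insert a group of idle decisions, one for each $u\in\Omega$, beginning with $u=0$.
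3. Convert this program by Theorem 3, scale the actions by $h/5$, and apply them in the coordinates $C$. Put $\gamma_j=\delta h/5$.
4. Go to offset $u$ before the part for each inserted decision indexed by $u$, and come back after it.
5. Insert a survey after every action produced in step 3.

Each $1/\gamma_j$ is an integer, and $\gamma_j$ divides $h/2$ and hence $\gamma_{j-1}$. The legs of round $j$, and all its actions other than fine steps, lie in $\gamma_j\mathbb Z^d$. None of the parameters depends on $\varepsilon$, so we may now set $\varepsilon=\gamma_{2^d}/2$.

The parameters of each round are polynomial in $n$ and those of the earlier rounds. Since there are $2^d$ rounds, $\mathcal A_n$ has polynomial length. It is produced by a bounded composition of logarithmic-space procedures, and hence in space $O(\log(n+1))$.

### 4.3 Proof of universality

Execute $\mathcal A_n$ from any point of a grid environment $X$ of mesh $1/n$. Choose coordinates so that the grid hyperplanes lie at the multiples of $1/n$.

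An axis is *calibrated* once a fine step along it has been rejected during $\mathcal A_n$. Round $j$ is *good* if the set of calibrated axes at its start is $C_j$ and none of its fine steps is rejected.

**Lemma 4 (A good round exists).** *Some round $j$ is good. At its start, each coordinate in $C_j$ is within $\varepsilon$ of $\gamma_{j-1}\mathbb Z$.*

*Proof.* Let $C_{k_j}$ be the set of calibrated axes after round $j$, with $k_0=1$. The sets only grow, so $k_j$ is nondecreasing. Take the first $j\ge1$ with $k_j\le j$, which exists because $k_{2^d}\le2^d$. Then $k_{j-1}\ge j$, so $k_{j-1}=k_j=j$. The fine steps of round $j$ are along axes outside $C_j$, so none of them is rejected.

A rejected fine step along axis $i$ must meet a grid hyperplane perpendicular to $e_i$. The remaining steps of that leg are rejected too, so the leg ends with coordinate $i$ within $\varepsilon$ of $(1/n)\mathbb Z$. Until round $j$ begins, this coordinate then changes only by multiples of $\gamma_{j-1}$, or by another interrupted leg. Either way it remains within $\varepsilon$ of $\gamma_{j-1}\mathbb Z$. $\square$

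**Lemma 5 (A good round reaches the goal).** *If $\mathcal A_n$ starts at a point $x$ with $\operatorname{dist}_X(x,x_G)\le n$, the robot reaches a point $x'$ with $\operatorname{dist}_X(x',x_G)\le\sqrt d/n$.*

*Proof.* Consider a good round. Let $w_0\in\mathbb R^U$ denote the robot's coordinates in $U$ at its start. All legs are executed in full, so surveys and changes of offset have exactly their intended effect.

After the centering actions, a curve in $X$ of length at most $\Lambda$ joins the robot to $x_G$. A piece of the curve of length at most $h$ meets at most $3^d$ closed cubes of mesh $h$. The cubes that the curve meets are free and connected through common faces. Hence there is a path of free cubes

$$
(\zeta_0,\omega_0),\dots,(\zeta_s,\omega_s)\in\mathbb Z^C\times\mathbb Z^U,\qquad s\le\ell,
$$

from a cube containing the robot to one containing $x_G$. For each $t$, choose $u_t\in\Omega$ such that $w_0+u_t$ is interior to the cube $\omega_t$ of $\mathbb R^U$.

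It suffices to show that the robot enters the interior of the last cube. If $C=\varnothing$, the survey takes it there at offset $u_s$. Assume from now on that $C\ne\varnothing$.

*Centering.* A coordinate $i\in C$ starts within $\varepsilon$ of a multiple $\xi$ of $2h$, and all hyperplanes of the grid of mesh $1/n$ lie at multiples of $2h$. The action $he_i$ can be rejected only if the coordinate starts below $\xi$. Whether or not it is rejected, the action $-(h/2)e_i$ meets no such hyperplane perpendicular to $e_i$ and is accepted. The coordinate ends within $\varepsilon$ of $\xi+h/2$ or $\xi-h/2$.

For $u\in\Omega$, define the slice

$$
X_u=\{y\in\mathbb R^C:(y,w_0+u)\in X\}.
$$

Each slice is a grid environment of mesh $h$. We regard its cubes of side $h$ as blocks and their subcubes of side $h/5$ as cells. In each coordinate of $C$, the robot is within $\varepsilon<\delta h/5$ of the center of the block $\zeta_0$ of $X_0$. The starting condition of Theorem 3 is therefore met.

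*The slices agree next to the robot.* Only the inserted idle decisions are executed at nonzero offsets. Consider one group of them, assuming that the simulation has so far proceeded as in $X_0$.

The first decision of the group runs at offset $0$. By Theorem 3(2), it brings the robot into the interior of its current cell and of each free neighboring cell. The surveys that follow these steps are unobstructed, so all these cells are free in every slice $X_u$. Thus any step of the group that would be accepted in $X_0$ is accepted at its actual offset $u$.

Conversely, a step that would be rejected in $X_0$ ends outside $X_0$. If it were accepted at offset $u$, the next survey would be obstructed on its way to the relative offset $-u$. This cannot happen in a good round.

The simulation therefore continues exactly as in $X_0$. Each idle decision also attempts a step into every neighboring cell. Hence each neighbor of a visited cell is free in $X_u$ exactly when it is free in $X_0$.

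*Following the path.* We show by induction that $\zeta_t$ is at path distance at most $t$ from $\zeta_0$ in $X_0$. There is nothing to prove when $\zeta_{t+1}=\zeta_t$. Otherwise $\zeta_{t+1}=\zeta_t+b$ for some direction $b$, and $\omega_{t+1}=\omega_t$.

By Proposition 1, the automaton visits the cell $5\zeta_t+2b$. Its neighbor in direction $b$ belongs to the block $\zeta_{t+1}$, which is free in $X_{u_t}$. That block is therefore free in $X_0$, which completes the induction.

In particular, the automaton visits the center of $\zeta_s$. The next group of idle decisions takes the robot to offset $u_s$, inside the cube $(\zeta_s,\omega_s)$. $\square$

*Proof of Theorem 1.* Let $\tilde u=\mathcal A_{n_1}\mathcal A_{n_2}\cdots$, where $n_1=1$ and $n_{j+1}$ is the least power of two exceeding twice the length of $\mathcal A_{n_1}\cdots\mathcal A_{n_j}$. The length of $\mathcal A_n$ is at least $n$ and at most polynomial in $n$. Thus $n_j$ increases, and $n_{j+1}$ is bounded by a fixed polynomial in $n_j$.

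Take the first $j$ with

$$
n_j\ge\max\{2^m,\ 2\lambda,\ 2\sqrt d/r\}.
$$

Then $X$ has mesh $1/n_j$. Every earlier action was rejected or moved the robot along a free segment of length at most $1$. When $\mathcal A_{n_j}$ begins, the robot is therefore at distance at most $\lambda+n_j/2\le n_j$ from $x_G$. By Lemma 5 it comes within distance $\sqrt d/n_j<r$ of $x_G$.

By the minimality of $j$, both $n_j$ and the number of actions used are polynomial in $2+\lambda+2^m+1/r$. Finally, the $k$th action belongs to some $\mathcal A_{n_i}$ with $n_i\le4k$. Generating these sequences in turn, while counting the actions, takes space $O(\log k)$. $\square$

## 5 Conclusions

Boundedness is not needed for universal planning among grid obstacles. With exact short steps in arbitrary directions, one deterministic sequence reaches every reachable goal ball from every initial state, in polynomial time and with logarithmic space for its generation. In this setting, rejected actions supply enough sensing and memory to carry out a systematic search.

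The result has limits. The exponent in Theorem 1 is large and we have not tried to reduce it, and the encoding is not designed to tolerate errors in execution. Oblique steps are used to hop along walls and to write the state into all coordinates, and the required precision grows with the distance to the goal. The argument thus does not decide the question of Leader and Spink for four unit moves. It would be interesting to know whether a finite action set suffices, whether axis-parallel steps of variable length suffice, and whether the theorem extends to unbounded environments with boundaries of bounded curvature.
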